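\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}

\title{Interactive Verifiable Evaluation of a Changing Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who keeps a look-up table for a polynomial with $d$ coefficients can check the evaluations claimed by a computationally unbounded server, even if the server knows the whole table. We ask what such a table costs when the coefficients change one at a time. Suppose that the field $\F$ has at least $d^2$ elements, that completeness is perfect, and that the user updates the table alone with $O(\rho\log d)$ amortized memory accesses, where $1\le\rho\le d^{o(1)}$. For soundness error $1/2$, we show that the optimal number of look-ups per evaluation is $\Theta(\log d/\log 2\rho)$, however much the parties communicate. For error $2^{-\lambda}$ with $1\le\lambda\le\min\{\frac14\log|\F|,d^{o(1)}\}$, it is
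\[
\Theta\left(\frac{\log d}{\log 2\rho}\left(1+\frac{\lambda}{\log(2\rho\log 2\lambda)}\right)\right),
\]
provided that the server's messages do not influence which cells are read, or that the field is sufficiently large. The upper bounds come from a constant-round public-coin algorithm with user complexity $O(d^\epsilon)$, amortized in the case of updates. The lower bound also applies without a server: deterministic dynamic polynomial evaluation with $O(\log d)$ update time needs $\Omega(\log^2 d/\log\log\log d)$ query time. The previous bound at this update time was $\Omega((\log d/\log\log d)^2)$.
\end{abstract}

\section{Introduction}
A user who hands a computation to an untrusted server needs a cheap way of checking the answer. For polynomial evaluation, Sahraei, Maddah-Ali and Avestimehr \cite{SMA} gave a method that needs neither hardness assumptions nor secrets. The user (verifier) expands the $d$ coefficients of $f$ into a look-up table. A short conversation with the server (prover) then turns a false claim about $f(x)$ into a false claim about one entry of this table. The table is expensive, but it is built once and serves any number of evaluations.

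This accounting assumes that $f$ never changes. In the blockchain application proposed in \cite{SMA}, however, the data changes with every block. The table is a codeword of a code with large distance, so changing one coefficient changes a large part of it. Changing polynomials are also where a prover has the most to offer. For a fixed polynomial over a finite field, the data structure of Kedlaya and Umans \cite{KU} gives fast evaluation with no prover at all. We know of nothing comparable that supports fast updates.

Our objective is to find the cost of keeping a table current. We allow any table and any interactive protocol, and we study the trade-off among the cost of an update, the number of look-ups in an evaluation, and the soundness error.

\subsection{Setting and Objective.}\label{sec:setting}
Let $f(x)=a_0+a_1x+\cdots+a_{d-1}x^{d-1}$ be a polynomial over a finite field $\F$, initially zero. We work in the cell-probe model. The verifier's table has $2^w$ cells of $w=\lceil\log|\F|\rceil$ bits, with fixed initial contents, and the verifier remembers nothing else between operations. Logarithms are to base two, and $[a:b]=\{a,\dots,b\}$. The requirements are as follows.
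\begin{itemize}
\item {\bf Update complexity $u$}: an update $(i,\delta)$ adds $\delta$ to $a_i$. The verifier handles it alone by adaptive \emph{probes}, each of which reads a cell and may overwrite it. Every sequence of $n$ updates takes at most $un$ probes in expectation.
\item {\bf Public table}: the prover cannot alter the table, but he sees all updates and any coins used in them.
\item {\bf Look-up complexity $q$}: given $x\in\F$, the parties interact, and the verifier accepts a value or rejects. He tosses fresh coins, which may be private, and reads at most $q$ cells. The table is left unchanged.
\item {\bf Completeness}: with the honest prover, the verifier accepts $f(x)$ with probability $1$.
\item {\bf (Information-theoretic) soundness}: for every update sequence, every $x$ and every prover, a wrong value is accepted with probability at most $2^{-\lambda}$, over all coins.
\end{itemize}
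We call the verifier \emph{self-directed} if each address that he reads is determined by $x$, the coins and the contents read so far, and not by the prover's messages. The verifier of \cite{SMA} is self-directed.

Throughout, $d$ is a large power of two, $u$ and $\lambda$ are integers, and
\begin{equation}\label{eq:range}
|\F|\ge d^2,\qquad \log d\le u\le d^{o(1)},\qquad 1\le\lambda\le\min\{\tfrac14\log|\F|,\ d^{o(1)}\}.
\end{equation}

\subsection{Related Work.}
The protocol of \cite{SMA} can be viewed as the sumcheck protocol \cite{LFKN} for a tensor code \cite{Meir}. It is a holographic interactive proof in the terminology of \cite{GR}. In these works the encoded data is fixed. Updates are cheap if the verifier may keep a secret fingerprint, as in streaming interactive proofs \cite{CTY}, or may rely on cryptography, as in \cite{VESPo}. Lower bounds for memory checking \cite{BKV} concern a different situation, in which the large memory is itself untrusted.

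The standard way to make a static structure dynamic is the logarithmic method of Bentley and Saxe \cite{BS}, which was applied to locally decodable codes in \cite{CKO}. In our setting it leads to $u=O(\log d)$ and $q=O(\lambda\log d)$. We improve on it by means of Schulman's tree codes \cite{Schulman}, computed online in the manner of Fischer and Stockmeyer \cite{FiS}. Tree codes have also been used for proofs that grow along with a computation \cite{MRR}.

Dynamic cell-probe lower bounds begin with the chronogram method \cite{FrS}, extended to nondeterministic queries in \cite{HR}. P\u{a}tra\c{s}cu and Demaine \cite{PD} introduced information transfer and proved the trade-off $q=\Omega(\log d/\log(2u/q))$ for partial sums when $u\ge q$. Larsen \cite{Larsen} combined the chronogram with cell sampling \cite{PTW}. For dynamic polynomial evaluation without a prover, over fields of size polynomial in $d$, he obtained
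\begin{equation}\label{eq:larsen}
q=\Omega\left(\frac{\log^2 d}{\log u\cdot\log(u\log d)}\right).
\end{equation}
Bounds of order $(\log d/\log\log d)^2$ have since been proved with amortization \cite{WY,BHN} and for Boolean problems \cite{Ko}. These results do not cover a verifier who talks at length with a prover, and at $u=\Theta(\log d)$ they lose two factors of $\log\log d$. We take from \cite{PD} the charging of probes to dyadic intervals and the use of separating families, and from \cite{Larsen} the idea of sampling at one time scale. The new ingredient is the object that is sampled.

\subsection{Main Results.}
Put $\rho=u/\log d$ and
\[
\Psi=\frac{\log d}{\log 2\rho}\left(1+\frac{\lambda}{\log(2\rho\log 2\lambda)}\right).
\]

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and fix $\epsilon>0$. There is an algorithm as in Section \ref{sec:setting} with update complexity $O(u)$, look-up complexity $O(\Psi)$ and soundness error $2^{-\lambda}$. Its updates are deterministic and take $O(d^\epsilon)$ amortized operations. An evaluation takes $O(1)$ rounds, $O(d^\epsilon)$ operations of the verifier and $O(d^{1+\epsilon})$ operations of the prover. The verifier is public-coin and self-directed. The implied constants depend on $\epsilon$.
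\end{theorem}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Every algorithm as in Section \ref{sec:setting}, with any amount of computation, communication and interaction, has
\[
q=\Omega(\log d/\log 2\rho).
\]
Moreover, $q=\Omega(\Psi)$ if either
\begin{itemize}
\item[(a)] the verifier is self-directed, or
\item[(b)] $\log|\F|\ge C_0\,u\log(\lambda\log d)$, where $C_0$ is an absolute constant.
\end{itemize}
\end{theorem}

At the soundness error $1/2$ of \cite{SMA}, the two theorems match for all verifiers, and the least possible value of $\max\{u,q\}$ is $\Theta(\log d)$. One might expect that the best way to lower the error is repetition. It is not. With logarithmic update complexity, a self-directed verifier needs $\Theta(\lambda\log d/\log\log\lambda)$ look-ups as $\lambda$ grows. For error $d^{-1/2}$ this is $\Theta(\log^2 d/\log\log\log d)$.

A data structure that needs no prover is a special case of (a).

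\begin{corollary}\label{cor:ds}
Let $|\F|\ge d^2$ and $\log d\le u\le d^{o(1)}$. A deterministic data structure for dynamic polynomial evaluation with $\lceil\log|\F|\rceil$-bit cells, amortized update time $u$ and worst-case query time $q$ has
\[
q=\Omega\left(\frac{\log^2 d}{\log 2\rho\cdot\log(2\rho\log\log d)}\right).
\]
This holds whether the updates change the coefficients or the roots of the polynomial.
\end{corollary}

This exceeds \eqref{eq:larsen} whenever $u=(\log d)^{1+o(1)}$. It does not raise the known bound on $\max\{u,q\}$, and unlike \eqref{eq:larsen} it does not allow a constant probability of error.

\subsection{An Overview of the Algorithm and the Lower Bound.}
The logarithmic method groups the past updates into blocks of sizes $1,2,4,\dots$ and keeps a table for each. If $u=O(\log d)$, each table can be only a constant factor larger than its block. A look-up then catches a lie with constant probability, so each of the $\log d$ blocks needs about $\lambda$ look-ups.

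We instead use block sizes $1,G,G^2,\dots$ with $G\approx\sqrt\lambda$. There are fewer sizes, so each table can be $\log G$ times larger than its block, and a look-up is now worth about $\log\log G$ bits of soundness. The difficulty is that there are up to $G$ blocks of each size, and the prover may lie about just one. We therefore mix the blocks of each size by a tree code before building their tables. A lie about one block then spreads to most of the later ones, and the verifier can catch it by examining only $\log G$ windows of recent blocks.

For the lower bound, the prover finds another history whose table agrees with the true one wherever the verifier looks, and he behaves honestly for that history. Such a history exists if the cells that are read can be described with fewer bits than the recent updates contain. Cell sampling would describe a random subset of the cells written by the last $k$ updates. There may be $uk$ of these, so it can afford a fraction of only $1/u$. We describe random \emph{stretches of the computation} instead. A stretch can be replayed from the little that it reads from earlier stretches, however much it writes. At a typical scale $k$, we cut the whole computation into small pieces of total size $O(k\rho\log 2\rho\lambda)$ words. We can thus afford a fraction of about $1/(\rho\log 2\rho\lambda)$, which accounts for the second denominator in $\Psi$.

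\section{Verifiable Evaluation of a Changing Polynomial}
The design parameters are a constant integer $r\ge3$, a power of two $s\ge2$, and integers $h\ge1$ and $R\ge2$. Put
\[
G=s^h,\qquad c=(r+2)R,\qquad \mu=\lceil(\lambda+1)/\log R\rceil .
\]
We assume that $G$ and $R$ are $d^{o(1)}$. In this section and the next, implied constants may depend on $r$, except in exponents.

\subsection{Preliminaries.}
Fix an enumeration $\alpha_0,\alpha_1,\dots$ of $\F$. For an $n_0\times\cdots\times n_r$ array $V$ over $\F$, let $\widetilde V$ be the polynomial of degree less than $n_b$ in its variable $b$ that satisfies $\widetilde V(\alpha_{e_0},\dots,\alpha_{e_r})=V(e_0,\dots,e_r)$. We use the same notation in other dimensions and, componentwise, for arrays of vectors. The \emph{static table} of $V$ lists the $c^{r+1}n_0\cdots n_r$ values of $\widetilde V$ on $\prod_b\{\alpha_0,\dots,\alpha_{cn_b-1}\}$. The following is the protocol of \cite{SMA} with general weights; see also \cite{Meir}.

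\begin{lemma}\label{lem:static}
Let $p_b\in\F^{n_b}$, $b\in[0:r]$, be known vectors. There is a public-coin protocol of $r+1$ rounds that reduces a claimed value of $\sum_e V(e)\prod_b p_b(e_b)$ to a claimed value of one entry of the static table. The entry depends only on the challenges. An honest prover passes all checks and keeps a true claim true. If the claim entering a round is false and the check of that round passes, the next claim is true with probability at most $1/c$.
\end{lemma}
\begin{proof}
After the challenges $\beta_0,\dots,\beta_{b-1}$, the claim concerns $\sum_{e}p_b(e)\phi(\alpha_e)$, where
\[
\phi(\beta)=\sum_{e_{b+1},\dots,e_r}\widetilde V(\beta_0,\dots,\beta_{b-1},\beta,\alpha_{e_{b+1}},\dots,\alpha_{e_r})\prod_{i>b}p_i(e_i).
\]
The prover sends a polynomial $\hat\phi$ of degree less than $n_b$. The verifier checks that $\sum_e p_b(e)\hat\phi(\alpha_e)$ is the claimed value and draws $\beta_b$ uniformly from $\{\alpha_0,\dots,\alpha_{cn_b-1}\}$. The next claim is $\phi(\beta_b)=\hat\phi(\beta_b)$. If the old claim was false, then $\hat\phi\ne\phi$, and the two agree at fewer than $n_b$ points.
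\end{proof}

We also need a linear tree code, obtained by the usual random convolution \cite{Schulman}.

\begin{lemma}\label{lem:tree}
There are $g_0,\dots,g_{G-1}\in\F^{4s}$ with the following property. For $z_1,\dots,z_n\in\F$, not all zero, with $n\le G$, put $y_i=\sum_{i'\le i}g_{i-i'}z_{i'}$. If $z_{i_0}$ is the first nonzero input and $k=n-i_0+1$, then fewer than $k/(2s)$ of the vectors $y_{i_0},\dots,y_n$ are zero.
\end{lemma}
\begin{proof}
By shifting, assume $i_0=1$. Choose the $g_i$ uniformly and independently. For fixed $z_1,\dots,z_k$ with $z_1\neq0$, the vectors $y_1,\dots,y_k$ are uniform and independent. At least $k/(2s)$ of them vanish with probability at most $2^k|\F|^{-2k}$. A union bound over the inputs and over $k$ gives failure probability at most $\sum_{k\ge1}(2/|\F|)^k\le4/|\F|$.
\end{proof}

These $d^{o(1)}$ field elements do not depend on $f$. They are fixed constants of the algorithm.

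\subsection{The Update Phase.}
Let $\eta=\lceil d^{1/r}\rceil$. For an update $(i,\delta)$, write $i=\sum_{b=1}^r e_b\eta^{b-1}$ with $e_b\in[0:\eta-1]$. The verifier appends the \emph{record} $(\delta,\alpha_{e_1},\dots,\alpha_{e_r})\in\F^{r+1}$ to a log, whose length $n$ he also stores. When $n$ reaches $2d$, he computes the coefficients, erases everything, and starts again by inserting the $d$ updates $(i,a_i)$.

Write $n=\sum_j n_jG^j$ with $n_j\in[0:G-1]$. The log is cut into consecutive blocks, longest first, with $n_j$ blocks of length $G^j$. These form \emph{level} $j$. A new record creates one block at some level and empties all the lower levels, whose cells are reset to zero.

Let $\eta_j=\lceil G^{j/r}\rceil$. Pad each block of level $j$ with zero records to length $\eta_j^r\le2^rG^j$, and regard the blocks, oldest first, as arrays $X_1,\dots,X_{n_j}:[0:\eta_j-1]^r\to\F^{r+1}$. Define the \emph{mixed blocks}
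\begin{equation}\label{eq:mix}
Y_i(e)=\sum_{i'\le i}g_{i-i'}\otimes X_{i'}(e)\ \in\F^{4s(r+1)}.
\end{equation}
The verifier keeps an accumulator for each $Y_i$. When $X_i$ is created, he proceeds as follows.
\begin{enumerate}
\item He adds $g_0\otimes X_i$ to the accumulator of $Y_i$, which completes $Y_i$.
\item He writes the static table of $Y_i$, viewed as a $4s(r+1)\times\eta_j\times\cdots\times\eta_j$ array.
\item Let $2^b$ be the largest power of two dividing $i$. He reads $X_{i-2^b+1},\dots,X_i$ and adds their contributions to the accumulators of $Y_{i+1},\dots,Y_{i+2^b}$.
\end{enumerate}
Step 3 passes contributions from the left half of a dyadic interval to its right half. Any two distinct indices lie in opposite halves of exactly one such interval, so every term of \eqref{eq:mix} is added exactly once.

\subsection{The Evaluation Phase.}
Let $Z_0,\dots,Z_{\eta-1}$ be the Lagrange basis for $\alpha_0,\dots,\alpha_{\eta-1}$, and define
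\[
\Gamma_x(y_0,\dots,y_r)=y_0\prod_{b=1}^r\sum_{e=0}^{\eta-1}Z_e(y_b)\,x^{e\eta^{b-1}}.
\]
This polynomial has total degree at most $r\eta$. It maps the record of $(i,\delta)$ to $\delta x^i$ and the zero record to $0$. Hence $f(x)$ is the sum of $\Gamma_x$ over the log.

The verifier reads $n$. The prover sends the sum of $\Gamma_x$ over each block, and the total of these sums is his claim for $f(x)$. The parties then do the following for all levels $j$ in parallel.
\begin{enumerate}
\item For each $i\in[1:n_j]$, they run the sumcheck protocol \cite{LFKN} on the sum of $\Gamma_x(\widetilde X_i(\cdot))$ over $\{\alpha_0,\dots,\alpha_{\eta_j-1}\}^r$. All runs proceed in step and share the uniform challenges $z\in\F^r$. The prover then sends $\hat X_i\in\F^{r+1}$, claimed to be $\widetilde X_i(z)$. The verifier checks that run $i$ ended with the value $\Gamma_x(\hat X_i)$.
\item The verifier computes $\hat Y_i=\sum_{i'\le i}g_{i-i'}\otimes\hat X_{i'}$ for each $i\in[1:n_j]$.
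\item For each $a\in[0:h-1]$ with $s^a\le n_j$, he tests each of the $s^a$ newest blocks $\lceil2\mu/s^a\rceil$ times. To \emph{test} block $i$, he draws a uniform $p_0\in\F^{4s(r+1)}$ and checks the claim $\langle p_0,\widetilde Y_i(z)\rangle=\langle p_0,\hat Y_i\rangle$ by Lemma \ref{lem:static} and one look-up. Here $p_1,\dots,p_r$ hold the values of the Lagrange basis at $z_1,\dots,z_r$. The tests run in parallel with independent coins.
\end{enumerate}
He accepts the claimed value if all checks pass. He is public-coin, and he is self-directed because the addresses that he reads depend only on $n$ and his coins.

\section{Performance Analysis}
\noindent{\bf Completeness}: Interpolation is linear. So if $\hat X_i=\widetilde X_i(z)$ for all $i$, then $\hat Y_i=\widetilde Y_i(z)$ for all $i$, and every check passes.

\medskip\noindent{\bf (Information-theoretic) soundness}: If the claim is false, then so is the sum claimed for some block $X_i$ of some level $j$. The summand has degree at most $r\eta\eta_j$ in each of its $r$ variables. By the soundness of sumcheck, the probability that Step 1 passes with $\hat X_i=\widetilde X_i(z)$ is at most
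\[
r^2\eta\eta_j/|\F|\le d/|\F|\le|\F|^{-1/2}\le2^{-\lambda-1}.
\]
Suppose then that the errors $\hat X_i-\widetilde X_i(z)$ of level $j$ are not all zero. Apply Lemma \ref{lem:tree} to one of the $r+1$ components in which they are not all zero. We obtain $k\in[1:n_j]$ such that $\hat Y_i=\widetilde Y_i(z)$ for fewer than $k/(2s)$ of the $k$ newest blocks. Choose $a\in[0:h-1]$ with $s^a\le k<s^{a+1}$. More than half of the $s^a$ newest blocks have a wrong $\hat Y_i$, so at least $\mu$ tests start from a false claim. Fix $\mu$ of them.

For the verifier to accept, the claim in each of these tests must turn true at one of its $r+2$ random steps. At each step this has conditional probability at most $1/c$, and at most $1/|\F|\le1/c$ for the choice of $p_0$. The coins of different tests are independent. A union bound over the steps at which the claims turn true gives $(r+2)^\mu c^{-\mu}=R^{-\mu}\le2^{-\lambda-1}$. The total error is at most $2^{-\lambda}$.

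\medskip\noindent{\bf Update Complexity}: There are $O(\log d/\log G)$ levels, and $n$ records create at most $n/G^j$ blocks at level $j$. Steps 1 and 2 of the update take $O(sR^{r+1}G^j)$ probes per block. Step 3 takes $O(s2^bG^j)$ probes, and the average of $2^b$ over any initial segment of $[1:G-1]$ is $O(\log G)$. Erasing costs no more than writing, and restarts cost a constant factor. The amortized number of probes is therefore
\begin{equation}\label{eq:cupd}
{\cal C}_{upd}=O\left(\Big(s+\frac{sR^{r+1}}{\log G}\Big)\log d\right).
\end{equation}
The structure occupies $d^{1+o(1)}\le2^w$ cells.

\medskip\noindent{\bf Look-up Complexity}: A level takes at most $\sum_{a<h}(2\mu+s^a)$ look-ups. Hence
\begin{equation}\label{eq:clook}
{\cal C}_{look}=O\left((\mu h+s^{h-1})\frac{\log d}{h\log s}\right).
\end{equation}

\noindent{\bf Computational and Round Complexity}: Mixing takes $d^{o(1)}$ amortized operations per record. A static table is computed by interpolating along one axis at a time, in $d^{O(1/r)}$ operations per entry. In an evaluation, the verifier handles $d^{o(1)}$ univariate polynomials of degree $d^{O(1/r)}$, and the prover computes each of them directly in $d^{1+O(1/r)}$ operations. There are $O(r)$ rounds.

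\subsection{The Choice of the Parameters.}
Take $r$ large enough in terms of $\epsilon$. Let $s$ be the power of two with $2\rho\le s^2<8\rho$, let $h$ be the least positive integer with $s^{2h}\ge2\lambda$, and let $R=\lceil(s\log G)^{1/(r+1)}\rceil$. Then $G\le s\sqrt{2\lambda}$ and $R$ are $d^{o(1)}$, and \eqref{eq:cupd} is $O(s^2\log d)=O(u)$.

We have $s^{h-1}=O(\mu)$. This is clear if $h=1$. If $h\ge2$, then $s\le s^{h-1}<\sqrt{2\lambda}$, so $\log R=O(\log2\lambda)$ and $\mu=\Omega(\lambda/\log2\lambda)$. Thus \eqref{eq:clook} is $O(\mu\log d/\log s)$. Finally, $2\log G\ge\log2\lambda$ gives $(s\log G)^3\ge2\rho\log2\lambda$, so $\log R=\Omega(\log(2\rho\log2\lambda))$. Hence ${\cal C}_{look}=O(\Psi)$, which proves Theorem \ref{thm:upper}.

\section{The Lower Bound}
We now prove Theorem \ref{thm:lower}. The notation of the preceding two sections is no longer needed. Put $\ell=\log d$ and $A=1000$, and let $C$ be a sufficiently large absolute constant. Let $B$ be the power of two with $C\rho^2\le B<2C\rho^2$. Then
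\begin{equation}\label{eq:B}
\rho\log(2B)/B\le 2/\sqrt C .
\end{equation}

\subsection{A Typical Time Scale.}
We draw the following independently:
\begin{itemize}
\item the update coins $\omega$, and a uniform \emph{history} $v\in\F^d$, in which update $t\in[0:d-1]$ is $(t,v_t)$;
\item a uniform time $T\in[0:d-1]$, after whose update the evaluation takes place;
\item $\xi$, which consists of a uniform $x\in\F$ and the coins of the evaluation;
\item a uniform integer $j\in(\ell/2,\ell]$, which defines the scale $k=2^j$ and the threshold $\theta=k/(C\lambda)$.
\end{itemize}
Each value of $j$ has probability at most $2/\ell$. By \eqref{eq:range}, $\theta\ge1$ and $k\ge B$. Let $K$ and $K'$ be the dyadic intervals of lengths $k$ and $k/B$ that contain $T$. The \emph{window} is $[\min K:T]$, and $n$ is its length. Let $f_v$ be the polynomial after update $T$. Let $Q$ be the set of cells read with the honest prover, whom we may take to be deterministic. The \emph{stamp} of a cell is the last update $t\le T$ that probed it, if there is one.

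A \emph{link} from $t'$ to $t>t'$ is a triple $(\gamma,t',t)$ such that cell $\gamma$ is probed by updates $t'$ and $t$ and by none in between. Its \emph{home} is the smallest dyadic interval containing $t'$ and $t$. For a dyadic interval $J$ with $|J|>1$, let $\tau(J)$ be the number of links with home $J$. Let $\tau(\{t\})$ be the number of probes of update $t$. There are no more links than probes, so $\mathbb E\sum_J\tau(J)\le2ud$. Define
\[
\sigma(J)=\max_{t\in J}\ \sum_{J':\,t\in J'\subseteq J}\tau(J'),
\]
where $J'$ ranges over dyadic intervals. This is monotone under inclusion. Call $J$ \emph{heavy} if $\sigma(J)>\theta$, and put
\[
I=k+\sum_{J\subseteq K\text{ heavy}}\tau(J).
\]

\begin{lemma}\label{lem:typical}
With probability at least $0.98$, all of the following hold.
\begin{enumerate}
\item[(i)] $n\ge k/A$.
\item[(ii)] The updates in $K$ make at most $m=Auk$ probes.
\item[(iii)] At most $Ak\rho(\log B)/B$ links go from $K\setminus K'$ to $K'$.
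\item[(iv)] $I\le k\,(1+A\rho\log(2AC\rho\lambda))$.
\item[(v)] At most $\nu=\lfloor Aq(\log B)/\ell\rfloor$ cells of $Q$ have stamps in $K\setminus K'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $k$, the length $n$ is uniform in $[1:k]$, and the expected number of probes in $K$ is at most $uk$. So (i) and (ii) each fail with probability at most $1/A$.

Given $k$, a fixed link ends in $K'$ with probability $k/(Bd)$. It then starts in $K\setminus K'$ only if the length of its home lies in $(k/B,k]$, which holds for at most $\log B$ values of $j$. The count in (iii), divided by $k$, thus has mean at most $2\rho(\log B)/B$. Similarly, $Q$ does not depend on $j$, and a stamp lies in $K\setminus K'$ for at most $\log B$ values of $j$. The count in (v) thus has mean at most $2q(\log B)/\ell$. So (iii) and (v) each fail with probability at most $2/A$.

For (iv), we first bound $\sigma(K)$. Join each dyadic interval of length greater than one to a child with the larger value of $\sigma$. This splits the dyadic tree into disjoint paths that end in leaves. If $J$ lies on the path $P$, then $\sigma(J)\le\tau(P):=\sum_{J'\in P}\tau(J')$. The lengths along $P$ are distinct powers of two, so those below $\tau(P)/(A\rho)$ sum to at most $2\tau(P)/(A\rho)$. Therefore
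\[
\sum_{J:\ \sigma(J)>A\rho|J|}|J|\le\frac{2}{A\rho}\sum_J\tau(J).
\]
Since $\Pr[K=J]\le2|J|/(\ell d)$, we get $\Pr[\sigma(K)>A\rho k]\le8/A$.

If $\sigma(K)\le A\rho k$, then every heavy $J\subseteq K$ has $k/(C\lambda)<\sigma(J)\le A\rho k$. For a fixed $J$, this holds for at most $\log(2AC\rho\lambda)$ values of $j$. For each of them, $J\subseteq K$ with probability at most $k/d$. Hence
\[
\mathbb E\left[\frac{I-k}{k}\cdot\mathbf 1_{\sigma(K)\le A\rho k}\right]\le2ud\cdot\frac{2}{\ell d}\log(2AC\rho\lambda)=4\rho\log(2AC\rho\lambda).
\]
So (iv) fails with probability at most $12/A$. The failure probabilities sum to $18/A<0.02$.
\end{proof}

\subsection{Cutting the Computation into Packets.}
The \emph{context} consists of $\omega$, $j$, $T$ and the values $v_t$ outside the window. It determines the table at the start of the window. Given the context, $v$ is uniform among $|\F|^n$ histories. Call $v$ \emph{regular} if (i)--(iv) hold.

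An \emph{entry} of $v$ is a triple $(t,\gamma,y)$ such that update $t$ lies in the window, probes cell $\gamma$, and leaves $y$ in it. A \emph{packet} is a self-delimiting string from which, together with the context alone, a set of entries is decoded. We use two kinds and measure their sizes in $w$-bit words.
\begin{itemize}
\item An \emph{explicit packet} lists some entries, with $O(1)$ words for each.
\item The \emph{replay packet} of a subinterval $J$ of the window gives the endpoints of $J$ and the values $v_t$ for $t\in J$. For every link that enters $J$ from an earlier part of the window, it also gives the cell and its content at the start of $J$.
\end{itemize}
A replay packet yields all the entries with $t\in J$, by simulation. Indeed, when a cell is first probed in $J$, either it is listed, or it has not been touched since the start of the window. If $i$ links are listed, the packet has $O(|J|+i)$ words.

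\begin{lemma}\label{lem:packets}
The set of entries of $v$ is the union of at most $5I/\theta$ packets of $O(\theta)$ words each.
\end{lemma}
\begin{proof}
Call an update $t$ in the window \emph{busy} if $\{t\}$ is heavy. There are at most $I/\theta$ busy updates, with at most $I$ entries in all. Put these entries into at most $I/\theta+1$ explicit packets, each with at most $\lceil\theta\rceil$ entries.

Call a link \emph{long} if its home is heavy and contained in $K$. Give each remaining update in the window a weight equal to one plus the number of long links that end at it. Each weight is at most $1+\theta\le2\theta$, and the total weight is at most $I$. Scan these updates from left to right and group them into intervals. Close an interval when its weight reaches $\theta$, when the next update is busy, or when the window ends. This gives at most $2I/\theta+1$ intervals, each of weight less than $3\theta$. We take their replay packets.

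Let $J$ be one of these intervals. Its length plus the number of long links entering it is less than $3\theta$. Any other link that enters $J$ from the window has a home that contains $\min J$ and is not heavy. Let $J^*$ be the largest dyadic interval that contains $\min J$ and is not heavy. All these homes lie on the chain from $\{\min J\}$ to $J^*$, so there are at most $\sigma(J^*)\le\theta$ such links. The packet of $J$ thus has $O(\theta)$ words. The number of packets is at most $3I/\theta+2\le5I/\theta$.
\end{proof}

Put $N=\lceil5C\lambda(1+A\rho\log(2AC\rho\lambda))\rceil$. For each regular $v$, list the packets of Lemma \ref{lem:packets} as $P_1,\dots,P_N$, padding with empty ones. Let $P_0$ be the replay packet of $[\min K':T]$. Draw a uniform $S\subseteq[1:N]$ of size $\lambda$, independently of everything else. The \emph{label} of $v$ is $(P_0,(P_i)_{i\in S})$. By (iii) and \eqref{eq:B}, it has $O(\lambda\theta+Ak\rho(\log B)/B)=O(Ak/\sqrt C)$ words, with an implied constant independent of $C$. For large $C$ this is at most $kw/(8A)\le nw/8$ bits.

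Let $W(v)$ be the set of cells that are probed in the window and whose last entry is not decoded from the label. By (ii), $|W(v)|\le m$.

\begin{lemma}\label{lem:agree}
If two regular histories $v,v'$ have the same context and the same label, then their tables after update $T$ agree outside $W(v)\cup W(v')$.
\end{lemma}
\begin{proof}
Every triple decoded from the label is an entry of both histories. Let $\gamma\notin W(v)\cup W(v')$. If no decoded entry involves $\gamma$, then neither history probes $\gamma$ in the window, and the context fixes its content. Otherwise, in each history the last entry involving $\gamma$ is decoded. It must be the latest decoded entry involving $\gamma$, which is the same for both.
\end{proof}

Let $\mathcal E$ be the event that $v$ is regular and $Q\cap W(v)=\emptyset$. Put $p=\lambda/(3N)$. We claim that
\begin{equation}\label{eq:E}
\Pr[\mathcal E]\ge0.98\,p^{\nu}\qquad\text{if }\nu\le\lambda.
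\end{equation}
Suppose that (i)--(v) hold. The last entries of cells with stamps in $K'$ are in $P_0$. So $\mathcal E$ holds if $S$ contains a certain set of $\nu'\le\nu$ indices. This has probability $\binom{\lambda}{\nu'}/\binom{N}{\nu'}\ge p^{\nu'}\ge p^\nu$, which proves \eqref{eq:E}.

\subsection{The Cheating Prover.}
Fix the context and $S$. Below we may give each regular history a \emph{tag} of at most $nw/8$ bits, independent of $\xi$. Divide the regular histories into classes according to label and tag, and let the irregular histories form one more class. Draw $v'$ uniformly from the class of $v$. Given $(\omega,j,T,S)$, the history $v'$ is again uniform on $\F^d$.

Let $\mathcal A$ be the event that $v$ is regular and the tables of $v$ and $v'$ agree on the set $Q$ belonging to $v$.

\begin{lemma}\label{lem:attack}
For any choice of tags, $\Pr[\mathcal A]\le1.1\cdot2^{-\lambda}$.
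\end{lemma}
\begin{proof}
Let the true updates be those of $v'$ up to time $T$. They are independent of $\omega$ and $\xi$. The prover, who knows these updates and $\omega$, samples $v$ from its conditional distribution and follows the honest strategy for $v$. On $\mathcal A$, the execution coincides with the honest execution for $v$, so the verifier accepts $f_v(x)$. By soundness,
\[
\Pr[\mathcal A]\le2^{-\lambda}+\Pr[v\text{ is regular and }f_v(x)=f_{v'}(x)].
\]
Given the context and $S$, the probability that $v$ is regular and $v'=v$ is the number of regular classes divided by $|\F|^n$. If there are any such classes, then $n\ge\sqrt d/A$, and this ratio is at most $2^{nw/4+2}|\F|^{-n}\le1/|\F|$. If $v'\neq v$, then $f_v-f_{v'}$ is nonzero and has fewer than $d$ roots, and $x$ is independent of it. The last term is therefore at most $d/|\F|\le|\F|^{-1/2}\le0.1\cdot2^{-\lambda}$.
\end{proof}

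To bound $\Pr[\mathcal A]$ from below, we must keep $Q$ away from $W(v')$ as well as from $W(v)$. When the prover can influence the look-ups, we use a separating family for this, as in \cite{PD}.

\begin{lemma}\label{lem:sep}
For integers $1\le a\le b$ there is a family $\mathcal Z$ of sets of cells, closed under complement and with $\log|\mathcal Z|=O(a\log(2b/a)+\log(bw))$, that has the following property. For any two disjoint sets of at most $a$ and at most $b$ cells, some member of $\mathcal Z$ contains the first and avoids the second.
\end{lemma}
\begin{proof}
A random set of density $a/(a+b)$ works for a given pair with probability at least $\delta=(a/(3(a+b)))^a$. There are at most $2^{(w+1)(a+b)}$ pairs. So $\lceil(w+1)(a+b)/\delta\rceil$ independent random sets work for all pairs with positive probability. Add their complements.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}.}
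\noindent{\bf Arbitrary verifiers}: Since $\log B=O(\log2\rho)$, it suffices to show that $\nu\ge1$. Suppose that $\nu=0$, so that $q(\log B)/\ell<1/A$ and $\Pr[\mathcal E]\ge0.98$.

Given $(\omega,v,T)$, order the cells by their probability over $\xi$ of lying in $Q$, and call these probabilities $\pi_1\ge\pi_2\ge\cdots$. They sum to at most $q$ and do not depend on $j$. Let $a=m/B$. For regular $v$, let $H(v)$ consist of the first $a$ cells, with those in $W(v)$ removed. Tag $v$ by the index of a set $Z$ from Lemma \ref{lem:sep}, for sizes $a$ and $m$, that contains $W(v)$ and avoids $H(v)$. Since $u\le\rho w$, \eqref{eq:B} shows that the tag has $O(Akw/\sqrt C+\log(mw))$ bits. This is at most $nw/8$ for large $C$ and $d$.

The histories $v$ and $v'$ have the same tag, so $W(v')$ avoids $H(v)$. Thus $W(v')\setminus W(v)$ has at most $m$ cells, none of them among the first $a$. The probability over $\xi$ that $Q$ meets this set is at most $\sum_{a<i\le(B+1)a}\pi_i$. As $a$ is proportional to $2^j$, each $i$ occurs in this sum for at most $1+\log B\le2\log B$ values of $j$. The mean of the sum is therefore at most $4q(\log B)/\ell<4/A$. By Lemma \ref{lem:agree}, $\Pr[\mathcal A]\ge0.98-4/A$. This contradicts Lemma \ref{lem:attack}.

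\medskip
For the second statement, we may assume that $\nu\le\lambda$ and $q\le\lambda\ell$, since otherwise $q=\Omega(\Psi)$ already. We show in both cases that
\begin{equation}\label{eq:A}
\Pr[\mathcal A]\ge0.88\,p^{2\nu}.
\end{equation}

\noindent{\bf Self-directed verifiers}: Use no tags. Let $\mathcal E'$ be the event $\mathcal E$ with $v'$ in place of $v$ and the same $\xi$. Given the context, $S$, $\xi$ and the class, $v$ and $v'$ are independent and identically distributed. By the Cauchy--Schwarz inequality and \eqref{eq:E},
\[
\Pr[\mathcal E\cap\mathcal E']\ge\Pr[\mathcal E]^2\ge0.96\,p^{2\nu}.
\]
Suppose that both events occur, and compare the look-ups in the two tables. As long as the contents read have agreed, the next address is the same in both. It lies outside $W(v)$ by $\mathcal E$ and outside $W(v')$ by $\mathcal E'$, so its contents agree by Lemma \ref{lem:agree}. By induction, $\mathcal A$ occurs.

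\medskip\noindent{\bf Large fields}: Given the context, $S$ and a regular $v$, let $H(v)$ be the set of cells $\gamma$ with $\Pr_\xi[\gamma\in Q\mid\mathcal E]\ge1/(10m)$. If $\Pr_\xi[\mathcal E]=0$, let $H(v)=\emptyset$. This set avoids $W(v)$ and has at most $10mq$ cells. Tag $v$ by the index of a set from Lemma \ref{lem:sep} that contains $W(v)$ and avoids $H(v)$. The tag has $O(Auk\log(\lambda\ell)+\log w)$ bits. Under (b), this is at most $nw/8$ if $C_0$ is large.

Again $W(v')$ avoids $H(v)$ and has at most $m$ cells. Given $\mathcal E$, it therefore meets $Q$ with probability at most $1/10$. By Lemma \ref{lem:agree} and \eqref{eq:E}, $\Pr[\mathcal A]\ge0.9\Pr[\mathcal E]\ge0.88\,p^\nu$.

\medskip\noindent{\bf Conclusion}: Lemma \ref{lem:attack} and \eqref{eq:A} give $p^{2\nu}\le1.25\cdot2^{-\lambda}\le2^{-\lambda/2}$. By the definition of $N$, $\log(1/p)=O(\log(2\rho\log2\lambda))$. Hence
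\[
q\ge\frac{\nu\ell}{A\log B}\ge\frac{\lambda\ell}{4A\log B\,\log(1/p)}=\Omega\left(\frac{\lambda\log d}{\log2\rho\cdot\log(2\rho\log2\lambda)}\right).
\]
Together with the bound for arbitrary verifiers, this gives $q=\Omega(\Psi)$. \qed

\section{Discussion: Data Structures without a Prover}
A deterministic data structure is a self-directed verifier that ignores the prover and never errs. Any writes made by a query can be discarded after it. Theorem \ref{thm:lower}(a) with $\lambda=\lfloor\frac12\log d\rfloor$ thus gives Corollary \ref{cor:ds} for updates of the coefficients.

For updates of the roots, start from the polynomial $x^d$ and let update $t$ replace root number $t$ by $v_t$. The meaning of an update was used only in Lemma \ref{lem:attack}, to show that $f_v=f_{v'}$ is unlikely. Now at most $n!\le d^n\le|\F|^{n/2}$ histories in one context have the same polynomial. So the probability that $v$ is regular and $f_v=f_{v'}$ is at most $2^{nw/4+2}|\F|^{-n/2}\le1/|\F|$. Distinct monic polynomials of degree $d$ agree at fewer than $d$ points, so the rest of the proof is unchanged. This completes the proof of Corollary \ref{cor:ds}.

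At logarithmic update time, the corollary falls short of $\log^2d$ by a factor of $\log\log\log d$. For coefficient updates, Theorem \ref{thm:upper} shows that this factor cannot be removed by any argument that also applies to self-directed verifiers with error $d^{-1/2}$.

One case within \eqref{eq:range} remains open. If $\lambda$ grows, condition (b) fails, and the prover may influence the addresses, then our bounds leave the optimum between $\Omega(\log d/\log2\rho)$ and $O(\Psi)$. The obstacle is that such a prover can point to cells that recent updates did \emph{not} touch, and this too carries information. We have also not determined the trade-off for $u=o(\log d)$, or for a verifier who lets the prover help with the updates.

\begin{thebibliography}{99}
\bibitem{BS} {\sc Bentley, J.~L., and Saxe, J.~B.} Decomposable searching problems I: Static-to-dynamic transformation. {\em Journal of Algorithms 1}, 4 (1980).
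\bibitem{BHN} {\sc Bhattacharya, S., Henzinger, M., and Neumann, S.} New amortized cell-probe lower bounds for dynamic problems. arXiv:1902.02304 (2019).
\bibitem{BKV} {\sc Boyle, E., Komargodski, I., and Vafa, N.} Memory checking requires logarithmic overhead. In {\em STOC} (2024).
\bibitem{CKO} {\sc Chandran, N., Kanukurthi, B., and Ostrovsky, R.} Locally updatable and locally decodable codes. In {\em TCC} (2014).
\bibitem{CTY} {\sc Cormode, G., Thaler, J., and Yi, K.} Verifying computations with streaming interactive proofs. {\em Proceedings of the VLDB Endowment 5}, 1 (2011).
\bibitem{VESPo} {\sc Dumas, J.-G., Maignan, A., Pernet, C., and Roche, D.~S.} VESPo: Verified evaluation of secret polynomials. arXiv:2110.02022 (2021).
\bibitem{FiS} {\sc Fischer, M.~J., and Stockmeyer, L.~J.} Fast on-line integer multiplication. {\em Journal of Computer and System Sciences 9}, 3 (1974).
\bibitem{FrS} {\sc Fredman, M., and Saks, M.} The cell probe complexity of dynamic data structures. In {\em STOC} (1989).
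\bibitem{GR} {\sc Gur, T., and Rothblum, R.~D.} A hierarchy theorem for interactive proofs of proximity. In {\em ITCS} (2017).
\bibitem{HR} {\sc Husfeldt, T., and Rauhe, T.} New lower bound techniques for dynamic partial sums and related problems. {\em SIAM Journal on Computing 32}, 3 (2003).
\bibitem{KU} {\sc Kedlaya, K.~S., and Umans, C.} Fast polynomial factorization and modular composition. {\em SIAM Journal on Computing 40}, 6 (2011).
\bibitem{Ko} {\sc Ko, Y.~K.} An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. In {\em FOCS} (2026). arXiv:2603.25914.
\bibitem{Larsen} {\sc Larsen, K.~G.} Higher cell probe lower bounds for evaluating polynomials. In {\em FOCS} (2012).
\bibitem{LFKN} {\sc Lund, C., Fortnow, L., Karloff, H., and Nisan, N.} Algebraic methods for interactive proof systems. {\em Journal of the ACM 39}, 4 (1992).
\bibitem{Meir} {\sc Meir, O.} IP = PSPACE using error-correcting codes. {\em SIAM Journal on Computing 42}, 1 (2013).
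\bibitem{MRR} {\sc Mour, T., Rosen, A., and Rothblum, R.} Tree PCPs. {\em Cryptology ePrint Archive} (2025).
\bibitem{PTW} {\sc Panigrahy, R., Talwar, K., and Wieder, U.} Lower bounds on near neighbor search via metric expansion. In {\em FOCS} (2010).
\bibitem{PD} {\sc P\u{a}tra\c{s}cu, M., and Demaine, E.~D.} Logarithmic lower bounds in the cell-probe model. {\em SIAM Journal on Computing 35}, 4 (2006).
\bibitem{SMA} {\sc Sahraei, S., Maddah-Ali, M.~A., and Avestimehr, S.} Interactive verifiable polynomial evaluation. arXiv:1907.04302 (2019).
\bibitem{Schulman} {\sc Schulman, L.~J.} Coding for interactive communication. {\em IEEE Transactions on Information Theory 42}, 6 (1996).
\bibitem{WY} {\sc Weinstein, O., and Yu, H.} Amortized dynamic cell-probe lower bounds from four-party communication. In {\em FOCS} (2016). arXiv:1604.03030.
\end{thebibliography}
\end{document}
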